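\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf The $\gamma$-reflected Process with fBm Input\\ Started at a Tax Payment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} The $\gamma$-reflected process models an insurer that pays loss-carry-forward tax at rate $\gamma\in[0,1)$. For fractional Brownian input with Hurst index $H$, tax is known to multiply the infinite-time ruin probability asymptotically by a Piterbarg constant, in place of the factor $1/(1-\gamma)$ of the L\'evy models. We start the company instead at a typical moment of tax payment. Then tax never multiplies the ruin probability by more than $1/(1-\gamma)$, whatever the reserve $u$ and the time horizon. This holds for all continuous inputs with stationary increments, under mild drift and integrability conditions. For fractional Brownian input we let $u\to\infty$ along short, intermediate and long horizons $T_u$ bounded away from zero. If the horizon is long or $H<1/2$, the factor $1/(1-\gamma)$ is attained, and we find the exact asymptotics. If $H>1/2$ and the horizon is short or intermediate, the factor is $1$, and the ruin probability has a strictly larger exponential decay rate than that of a new company. We compute this rate by solving an obstacle problem.

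\section{Introduction}

Let $\{X(t),t\in\R\}$ be a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, and let $Y(t)=X(t)-ct$ with $c>0$. For $\gamma\in[0,1)$ the $\gamma$-reflected process and its ruin probability are
\[
W_\gamma(t)=Y(t)-\gamma\inf_{0\le s\le t}Y(s),\qquad
\psi_{\gamma,T}(u)=\PP\Big(\sup_{0\le t\le T}W_\gamma(t)>u\Big),\quad T\in(0,\infty].
\]
Here $u-W_\gamma$ is the surplus of a company with reserve $u$ that pays the fraction $\gamma$ of each new record profit as tax.

For spectrally negative L\'evy surplus processes the tax identity $1-\psi_{\gamma,\infty}=(1-\psi_{0,\infty})^{1/(1-\gamma)}$ holds \cite{AH,ARZ}. So in those models tax multiplies a small ruin probability by $1/(1-\gamma)$. A queueing proof is given in \cite{ABBR} and a Markov additive version in \cite{AACI}. For fBm the multiplier is a Piterbarg constant \cite{HJP}, and generalised Piterbarg constants appear for other Gaussian inputs \cite{DHL}. Liu, Hashorva and Ji \cite{LHJ} found the multiplier over surplus dependent intervals $[0,T_u]$, building on \cite{BPP}.

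In these Gaussian results the company is founded at time $0$. An existing company is in the same tax position whenever it has no losses left to carry forward, that is, whenever it pays tax. For Brownian input the two situations are identical. For fBm they differ, because a record profit carries information about the future. We ask what the ruin probability is, and what the tax does to it, when time $0$ is such a moment.

To formulate this, put
\[
I(t)=-\inf_{s\le t}Y(s),\qquad Q(t)=Y(t)+I(t),\qquad \sigma_y=\inf\{t\in\R:Y(t)\le -y\},
\]
and $\theta_tY=Y(t+\cdot)-Y(t)$. The process $Q$ is the stationary queue fed by $Y$. Its regulator $I$ is continuous, with $\EE(I(1)-I(0))=c$, and tax is paid at rate $\gamma\,dI$. The input seen from a typical tax payment has the Palm law $\PP^*$ of $dI$. It is defined by
\begin{equation}\label{palm}
\EE\int_{I(a)}^{I(b)}F(\theta_{\sigma_y}Y)\,dy=c\,(b-a)\,\EE^*F(Y),\qquad a<b,
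\end{equation}
for bounded measurable $F$; the definition is consistent because $Y$ has stationary increments. We study
\[
\psi^*_{\gamma,T}(u)=\PP^*\Big(\sup_{0\le t\le T}W_\gamma(t)>u\Big).
\]
Proposition \ref{limit} shows that $\PP^*$ describes the future of the company at the moment when its total tax bill first reaches a large amount.

Theorem \ref{ineq} gives the inequality $\psi^*_{\gamma,T}\le\psi^*_{0,T}/(1-\gamma)$. It needs neither independence nor Gaussianity, and it is false in general for $\psi$. Theorem \ref{thA} shows that it is asymptotically an equality for fBm if the horizon is long or $H<1/2$. The Piterbarg constant is therefore an effect of the founding date. Theorem \ref{thB} treats $H>1/2$ over short and intermediate horizons, where even the exponential rate differs from that in \cite{LHJ}.

Palm calculus is a standard tool for fluid queues, see \cite{KL}. The maximum of $Q$ over a time interval was studied in \cite{P01}, and our proof of Theorem \ref{thA} uses the same two-parameter Gaussian field. Variational problems with infinitely many constraints arise for the length of a busy period of $Q$ \cite{N99,MMNU}. Ours is a different problem of that type, and Molchan's fundamental martingale \cite{NVV} solves it explicitly. A local analogue of $\PP^*$, the tangent law of fBm at its maximum for $H<1/2$, is constructed in \cite{M26}. We know of no earlier study of $\psi^*$ for $H\ne1/2$.

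Section 2 states the results and Section 3 proves them. The obstacle problem is solved in the Appendix.

\section{Main Results}

Our first result justifies the choice of $\PP^*$. For $x>0$ let $\varsigma_x=\inf\{t\ge0:Y(t)=-x\}$, the time at which a company founded at $0$ has paid the total tax $\gamma x$. Let $Y_x$ be the restriction of $\theta_{\varsigma_x}Y$ to $[0,\infty)$.

\begin{prop}\label{limit}
For every $H\in(0,1)$, the law of $Y_x$ converges in total variation, as $x\to\infty$, to the law of $\{Y(t),t\ge0\}$ under $\PP^*$. The same holds conditionally on any fixed event of positive probability.
\end{prop}

In particular $\psi^*_{\gamma,T}=\psi_{\gamma,T}$ for $H=1/2$, by the strong Markov property. The next theorem does not require fBm.

\begin{theo}\label{ineq}
Let $Y$ be any continuous process on $\R$ with stationary increments such that $Y(0)=0$, $Y(t)\to\mp\infty$ a.s.\ as $t\to\pm\infty$, and $c:=\EE(I(1)-I(0))<\infty$. For all $u>0$ and $T\in(0,\infty]$, the function $\gamma\mapsto(1-\gamma)\psi^*_{\gamma,T}(u)$ is nonincreasing on $[0,1)$. In particular,
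\begin{equation}\label{taxineq}
\psi^*_{0,T}(u)\le\psi^*_{\gamma,T}(u)\le\frac{\psi^*_{0,T}(u)}{1-\gamma}.
\end{equation}
\end{theo}

We return to fBm, fix $\gamma\in[0,1)$ and let $u\to\infty$. {\it From now on we assume $\liminf T_u>0$.} Set
\[
t_0=\frac{H}{c(1-H)},\qquad A(u)=\frac{H^{H+1/2}u^H}{(1-H)^{H+1/2}c^{H+1}}.
\]
As in \cite{LHJ}, the horizon is called
\begin{itemize}
\item[i)] {\it short} or {\it intermediate} if $T_u/u\to s_0$, with $s_0=0$ or $s_0\in(0,t_0)$ respectively. We then put $t_u=T_u$ and $c_0=cs_0/(1+cs_0)\in[0,H)$.
\item[ii)] {\it long} if $(T_u-t_0u)/A(u)\to x\in(-\infty,\infty]$, where $T_u=\infty$ is allowed. We then put $t_u=t_0u$.
\end{itemize}
Apart from the Brownian case of i), where $\psi^*=\psi$, there are three cases:
\begin{itemize}
\item[(A1)] $H<1/2$ and the horizon is short or intermediate;
\item[(A2)] $H\in(0,1)$ and the horizon is long;
\item[(B)] $H>1/2$ and the horizon is short or intermediate.
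\end{itemize}
Let $\Phi$ be the standard normal distribution function and $\Psi=1-\Phi$. The Pickands and Piterbarg constants are
\[
\mathcal H_{2H}=\lim_{S\to\infty}\frac1S\,\EE\sup_{0\le t\le S}e^{\sqrt2X(t)-t^{2H}},\qquad
\mathcal P_{2H}^b=\EE\sup_{t\ge0}e^{\sqrt2X(t)-(1+b)t^{2H}}.
\]
We write $h_H=2^{-1/(2H)}\mathcal H_{2H}$ and $m=(u+ct_u)/t_u^H$. For a new company the following is known.

\begin{theo}[\cite{BPP,LHJ}]\label{known}
In all three cases $\log\psi_{0,T_u}(u)\sim-m^2/2$. Moreover,
\[
\psi_{0,T_u}(u)\sim h_H\Psi(m)\times
\begin{cases}
(H-c_0)^{-1}m^{1/H-2}&\text{in case (A1)},\\
\sqrt{2\pi/(H(1-H))}\,\Phi(x)\,m^{1/H-1}&\text{in case (A2)}.
\end{cases}
\]
For $\gamma\in(0,1)$, the ratio $\psi_{\gamma,T_u}(u)/\psi_{0,T_u}(u)$ tends to $\mathcal P_{2H}^{(1-\gamma)/\gamma}$ in cases (A1) and (A2), and to $1$ in case (B).
\end{theo}

Under $\PP^*$ the Piterbarg constant disappears.

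\begin{theo}\label{thA}
In cases (A1) and (A2), as $u\to\infty$,
\[
\psi^*_{\gamma,T_u}(u)\sim\frac1{1-\gamma}\,\frac{h_H}{c}\Big(\frac{u+ct_u}{t_u^{2H}}\Big)^{1/H-1}\psi_{0,T_u}(u).
\]
In particular, $\psi^*_{\gamma,T_u}(u)/\psi^*_{0,T_u}(u)\to1/(1-\gamma)$.
\end{theo}

For $H>1/2$ put $\alpha=H-1/2$ and
\[
v_H=\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\Gamma(2-2H)},\qquad \omega(db)=\frac{v_H}{2H}\,b^{1-2H}db,
\]
\[
w(b)=H(2H-1)\int_0^1z^{\alpha}(z+b)^{\alpha-1}dz,\qquad b\ge0.
\]
The function $w$ decreases from $w(0)=H$ to $0$. Define
\begin{equation}\label{K}
\KK_H(q)=\max_{\lambda>0}\Big\{2\lambda-\lambda^2+\int_0^\infty\big(\lambda w(b)-q\big)_+^2\,\omega(db)\Big\},\qquad 0\le q\le H.
\end{equation}
By Lemma \ref{obst}, $\KK_H$ is convex and nonincreasing, with $\KK_H(0)=1/v_H$, $\KK_H(H)=1$, and $\KK_H(q)>1$ for $q<H$.

\begin{theo}\label{thB}
In case (B), as $u\to\infty$,
\[
\log\psi^*_{\gamma,T_u}(u)\sim-\KK_H(c_0)\,\frac{(u+cT_u)^2}{2T_u^{2H}}
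\qquad\text{and}\qquad
\frac{\psi^*_{\gamma,T_u}(u)}{\psi^*_{0,T_u}(u)}\to1.
\]
\end{theo}

{\bf Remarks.} {\it a) Both bounds in \eqref{taxineq} are thus asymptotically attained by fBm. The upper bound fails for $\psi$ when $H<1/2$ and $\gamma$ is close to $1$. Indeed, restricting the supremum in $\mathcal P^b_{2H}$ to $t\le b^{-1/(2H)}$ and using subadditivity gives $\mathcal P^b_{2H}\ge e^{-1}\mathcal H_{2H}b^{-1/(2H)}$.

b) Over a long horizon, $\psi^*_{\gamma,T_u}(u)/\psi_{\gamma,T_u}(u)$ is of order $u^{(1-2H)(1-H)/H}$. With the same reserve, a company that is paying tax is much more likely to be ruined than a new one if $H<1/2$, and much less likely if $H>1/2$.

c) In case (B) we have $\psi^*_{\gamma,T_u}=(\psi_{\gamma,T_u})^{\KK_H(c_0)+o(1)}$. For a short horizon the power is $1/v_H$, which is about $1.31$ for $H=3/4$. The reason is that the cheapest way to a fast ruin involves losses before time $0$, which $\PP^*$ forbids. On the optimal path of Lemma \ref{obst} the company exactly breaks even during $[-aT_u,0]$, with $a=\infty$ for a short horizon.

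d) We do not obtain the exact asymptotics of $\psi^*_{0,T_u}$ in case (B). Nor do we treat the horizons with $T_u\sim t_0u$ and $(T_u-t_0u)/A(u)\to-\infty$, beyond Theorem \ref{ineq}.}

\section{Proofs}

Below $C$ and $\kappa$ are positive constants that may change from line to line, and $|\cdot|$ also denotes Lebesgue measure. Let $(\HH,\langle\cdot,\cdot\rangle)$ be the Cameron--Martin space of $X$, and let $Z_f$ be the Gaussian variable with $\EE Z_fX(t)=f(t)$. The shifts $\theta_s$ are isometries of $\HH$. By the spectral representation of fBm, $\HH$ contains every smooth function that vanishes at $0$ and has a compactly supported derivative. For $G\ge0$ the Cameron--Martin formula reads
\begin{equation}\label{CM}
\EE G(Y)=\EE\big[G(Y+f)\,e^{-Z_f-\|f\|^2/2}\big].
\end{equation}
We fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[3/4,\infty)$.

\medskip
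{\bf Proof of Proposition \ref{limit}.} All estimates are uniform over measurable $F$ with $|F|\le1$. For $y>I(0)$ we have $\sigma_y=\varsigma_y$. By stationarity of the increments, for integers $N\ge1$,
\[
N\,\EE\int_{I(0)}^{I(1)}F(Y_{x+y})\,dy=\EE\int_{I(0)}^{I(N)}F(Y_{x+y})\,dy.
\]
By \eqref{palm}, the right side differs from $cN\EE^*F$ by at most $2x$. Letting $N\to\infty$ gives
\begin{equation}\label{level}
c\,\EE^*F=\int_0^\infty\EE\big[1_{D_y}F(Y_{x+y})\big]dy,\qquad D_y=\{I(0)<y\le I(1)\},
\end{equation}
where $\int_0^\infty\PP(D_y)dy=c$.

Let $\mathcal T_R=\sigma(Y(t),t\ge R)$. The $\sigma$-field $\bigcap_R\mathcal T_R$ is trivial, because $t^{2H}X(1/t)$ is an fBm and an fBm generates the filtration of a Brownian motion \cite{NVV}. On $\{\varsigma_x>R\}$ the variable $F(Y_x)$ agrees with a $\mathcal T_R$-measurable one, and $\PP(\varsigma_x\le R)\to0$ as $x\to\infty$. Backward martingale convergence therefore gives, for every event $D$,
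\begin{equation}\label{mix}
\EE[1_DF(Y_x)]-\PP(D)\,\EE F(Y_x)\to0,\qquad x\to\infty.
\end{equation}
Next fix $y>0$ and put $Y'=Y+y\chi(\cdot/R)$. On $\{\varsigma_x>R\}$ we have $Y'_x=Y_{x+y}$. The laws of $Y'$ and $Y$ are at total variation distance at most $yR^{-H}\|\chi\|$. Letting $x\to\infty$ and then $R\to\infty$, we get $\EE F(Y_{x+y})-\EE F(Y_x)\to0$.

Dominated convergence in \eqref{level} now yields $\EE F(Y_x)\to\EE^*F$. The conditional statement follows from \eqref{mix}. \QED

The remaining proofs use the set of starting levels that lead to ruin. Let $T<\infty$ and
\[
B_\gamma=\{y\in\R:\ \text{the path $\theta_{\sigma_y}Y$ satisfies }\sup\nolimits_{[0,T]}W_\gamma>u\}.
\]
By \eqref{palm}, $\EE|B_\gamma\cap(I(a),I(b)]|=c(b-a)\psi^*_{\gamma,T}(u)$.

\begin{lem}\label{cover}
We have $B_\gamma=\bigcup_{t\in\R}J_t^\gamma$, where
\[
J^\gamma_t=\big(I(t)-\ell^\gamma_t,\,I(t)\big],\qquad
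\ell^\gamma_t=\min\Big\{\frac{(Q(t)-u)_+}{1-\gamma},\ I(t)-I(t-T)\Big\}.
\]
For $N>T$, the set $U_N^\gamma=\bigcup_{0\le t\le N}J^\gamma_t$ satisfies
\begin{equation}\label{sand}
c(N-T)\psi^*_{\gamma,T}(u)\le\EE|U_N^\gamma|\le c(N+T)\psi^*_{\gamma,T}(u).
\end{equation}
\end{lem}

{\bf Proof of Lemma \ref{cover}.} We have $\sigma_y\le t$ if and only if $y\le I(t)$. So $\sigma_y\le t<\sigma_y+T$ is equivalent to $I(t-T)<y\le I(t)$. At such a time $t$, the $\gamma$-reflected process started at $\sigma_y$ has the value
\[
Y(t)+y+\gamma(I(t)-y)=Q(t)-(1-\gamma)(I(t)-y).
\]
This proves the first claim. The second follows from the inclusions
\[
B_\gamma\cap(I(0),I(N-T)]\subset U_N^\gamma\subset B_\gamma\cap(I(-T),I(N)].
\]
\QED

{\bf Proof of Theorem \ref{ineq}.} Lemma \ref{cover} holds under the present assumptions. We use a covering argument of the kind familiar from maximal inequalities.

Let $T<\infty$, $\gamma<\gamma'$ and $a=(1-\gamma)/(1-\gamma')>1$. Then $\ell_t^{\gamma'}\le a\ell_t^\gamma$. The set $U_N^\gamma$ has countably many components, each a nondegenerate interval. If a nonempty $J_t^\gamma$ lies in the component with endpoints $y_1<y_2$, then
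\[
I(t)-a\ell_t^\gamma\ge I(t)-a(I(t)-y_1)\ge y_2-a(y_2-y_1).
\]
Thus $J_t^{\gamma'}\subset[y_2-a(y_2-y_1),y_2]$. Summing over the components gives $|U_N^{\gamma'}|\le a|U_N^\gamma|$.

Apply \eqref{sand} and let $N\to\infty$ to get $\psi^*_{\gamma',T}\le a\psi^*_{\gamma,T}$. The case $T=\infty$ follows by monotone convergence. The first inequality in \eqref{taxineq} holds because $W_\gamma\ge W_0$. \QED

We prepare the asymptotic results by two reductions. First, in case (A2) we may assume $T_u\le Ru$ for a large constant $R>t_0$. Indeed, $t$ time units after a start in $[0,1]$, the $\gamma$-reflected process is at most $2\sup_{[0,t+1]}|X|-(1-\gamma)ct$. Use \eqref{palm}, the Cauchy--Schwarz inequality and the Borell--TIS inequality on dyadic blocks. They give
\[
\PP^*\big(W_\gamma(t)>0\text{ for some }t\ge Ru\big)\le Ce^{-\kappa(Ru)^{2-2H}},
\]
and the right side is $o(e^{-m^2})$ for large $R$.

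Second, we replace $Y(t)$ by $t_u^{-H}Y(t_ut)$. This replaces $(u,c,T_u)$ by $(ut_u^{-H},ct_u^{1-H},T_u/t_u)$ and, by \eqref{palm}, does not change $\psi^*$. {\it For the rest of this section $(u,c,T)$ denote the rescaled parameters}, and we write $\psi^*_\gamma$ for $\psi^*_{\gamma,T}(u)$. Then $m\to\infty$ and
\[
u+c=m,\qquad u\ge(1-H)m,\qquad c\ge c_1
\]
for a constant $c_1>0$. The last bound is where $\liminf T_u>0$ is used. In cases (A1) and (B) we have $T=1$ and $c/m\to c_0$. In case (A2) we have $c=Hm$, $T$ is bounded, and $m\sqrt{H(1-H)}(T-1)\to x$.

Consider now cases (A1) and (A2). Put
\[
g(t)=\frac{u+ct}{t^H},\qquad \Sigma=\int_0^T\Psi(g(t))\,dt,\qquad \Delta=\frac{\log^2m}{m}.
\]
Let $\mathcal D=(0,1]$ in case (A1) and $\mathcal D=(0,\infty)$ in case (A2). Then
\begin{equation}\label{g}
g(t)\ge m\big(1+\kappa\min\{1,(t-1)^2\}\big),\qquad t\in\mathcal D.
\end{equation}
Laplace's method gives
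\begin{equation}\label{Sigma}
\Sigma\sim\frac{\Psi(m)}{(H-c_0)m^2}\ \text{ in (A1)},\qquad
\Sigma\sim\sqrt{\frac{2\pi}{H(1-H)}}\,\frac{\Phi(x)\Psi(m)}{m}\ \text{ in (A2)}.
\end{equation}
We call a quantity {\it negligible} if it is $O(m^{-p}e^{-m^2/2})$ for every $p$.

Let $\eta(s,t)=(X(t)-X(s))/(t-s)^H$. Let $r$ be the correlation of $\eta(s,t)$ and $\eta(s',t')$, and let $d=|s-s'|+|t-t'|$. From the covariance of fBm,
\begin{equation}\label{corr}
1-r\sim\tfrac12\big(|s-s'|^{2H}+|t-t'|^{2H}\big)\qquad\text{as }d\to0,\ t-s\to1.
\end{equation}
Moreover, $1-r\ge\kappa\min\{1,d^{2H}\}$ whenever $t-s$ and $t'-s'$ lie in $[1/2,2]$. For $d$ bounded away from $0$ this follows from nondegeneracy and the decay of correlations.

\begin{lem}\label{neg}
Assume (A1) or (A2), and fix $K,p>0$ and $\beta\in(0,1/H)$. Call $(s,t)\in[-m^p,m^p]^2$ a high pair if $t-s\in\mathcal D$ and $Y(t)-Y(s)>u-K\Delta$. The following events have negligible probability:
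\begin{itemize}
\item[a)] there is a high pair with $|t-s-1|>\Delta$;
\item[b)] there are two high pairs at distance $d\ge m^{-\beta}$;
\item[c)] there are a high pair $(s,t)$ and a time $s'\le s-m^{-\beta}$ with $Y(s')<Y(s)+K\Delta$.
\end{itemize}
\end{lem}

{\bf Proof of Lemma \ref{neg}.} Since $c\ge c_1$, the Borell--TIS inequality shows that for large $p'$ the times $s'<-m^{p'}$ contribute at most $e^{-m^3}$ in c). For large $p''$, outside another event of probability at most $e^{-m^3}$, the process $Y$ oscillates by at most $m^{-3}$ on all subintervals of $[-m^{p'},m^{p'}]$ of length $m^{-p''}$. Choose an $m^{-p''}$-net in the set of admissible tuples of times. Its size is polynomial in $m$. It therefore suffices to bound the probabilities uniformly for fixed times, with $K+1$ in place of $K$.

a) A high pair has $\eta(s,t)>(1-K\Delta/u)\,g(t-s)$. By \eqref{g}, the probability is at most $\exp(-m^2/2+C\log^2m-\kappa\log^4m)$.

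b) By a) we may assume that both lengths are within $\Delta$ of $1$. Both values of $\eta$ exceed $m-C\Delta$. Considering their sum, we bound the probability by
\[
\exp\Big(-\frac{(m-C\Delta)^2}{1+r}\Big)\le\exp\Big(-\frac{m^2}2+C\log^2m-\kappa m^{2-2H\beta}\Big).
\]

c) In case (A2), $(s',t)$ is a second high pair, with larger $K$ and $p$, so b) applies.

In case (A1), put $z=s-s'\ge m^{-\beta}$. By a) we may assume $\tau=t-s\in[1/2,1]$. Since $H<1/2$, the variables $\eta_1=\eta(s,t)$ and $\eta_2=\eta(s',s)$ have correlation $-\varrho$, where
\[
\varrho=\frac{\tau^{2H}+z^{2H}-(\tau+z)^{2H}}{2\tau^Hz^H}\ge\kappa\min\{z,1/z\}^H.
\]
On the event in question, $\eta_1>m-C\Delta$ and
\[
\eta_2+\varrho\eta_1>c_1z^{1-H}-K\Delta z^{-H}+\kappa m\min\{z,1/z\}^H.
\]
The right side is at least $\kappa m^{1-H\beta}$ if $z\le1$, and at least $\kappa m^{1-H}$ if $z\ge1$. The variable $\eta_2+\varrho\eta_1$ is independent of $\eta_1$ and has variance at most $1$. So the probability is at most $\Psi(m-C\Delta)e^{-m^\kappa}$, which is negligible. \QED

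Fix $\beta\in(2,1/H)$ in case (A1) and $\beta\in(1,1/H)$ in case (A2). Put $b=m^{-\beta}$, $N=m$ and
\[
S_{T'}=\sup\{Y(t)-Y(s):0\le t\le N,\ 0\le t-s\le T'\}.
\]

\begin{lem}\label{pick}
Assume (A1) or (A2). For $T'\in\{T,T-b\}$, uniformly in $0\le v\le\log^2m$,
\[
\PP(S_{T'}>u+v/m)\sim e^{-v}Nh_H^2m^{2/H}\Sigma.
\]
\end{lem}

{\bf Proof of Lemma \ref{pick}.} Let $\zeta$ be a centered homogeneous Gaussian field with covariance $\exp(-|s|^{2H}-|t|^{2H})$. By Lemma 6.1 and Theorem 7.1 of \cite{P96}, as $z\to\infty$,
\[
\PP\Big(\sup_{[0,Sz^{-1/H}]^2}\zeta>z\Big)\sim\Big(\EE\sup_{0\le t\le S}e^{\sqrt2X(t)-t^{2H}}\Big)^2\Psi(z),\qquad
\PP\Big(\sup_{[0,1]^2}\zeta>z\Big)\sim\mathcal H_{2H}^2z^{2/H}\Psi(z).
\]
Let $b'\to0$ with $b'z^{1/H}\to\infty$. Cover $[0,b']^2$ by squares of the first kind, and cover $[0,1]^2$ by translates of $[0,b']^2$. This gives matching upper and lower bounds, so
\[
\PP\Big(\sup_{[0,b']^2}\zeta>z\Big)\sim\mathcal H_{2H}^2b'^2z^{2/H}\Psi(z).
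\]
By \eqref{corr} and Slepian's inequality it follows that
\begin{equation}\label{square}
\PP\Big(\sup_{\Box}\eta>z\Big)\sim h_H^2b^2m^{2/H}\Psi(z),
\end{equation}
uniformly for $z\sim m$ and for squares $\Box$ of side $b(1+o(1))$ on which $t-s\to1$.

By Lemma \ref{neg} a) we may restrict $S_{T'}$ to the strip
\[
0\le t\le N,\qquad 1-\Delta\le t-s\le\min\{T',1+\Delta\}.
\]
Tile the plane by squares of side $b$. Near the strip, $|g'|\le Cm$ in case (A1) and $|g'|\le C\log^2m$ in case (A2). Hence, on a square meeting the strip, $\eta$ has to exceed the level $g(\tau)+v/m+o(1/m)$, where $\tau$ is the value of $t-s$ at the centre. By \eqref{square}, this has probability
\[
(1+o(1))\,e^{-v}h_H^2b^2m^{2/H}\Psi(g(\tau)).
\]
Sum over the squares that meet the strip, or over those contained in it. Both sums are asymptotic to the claimed expression, because $b\Psi(m)=o(\Sigma)$ by \eqref{Sigma}. The first sum gives the upper bound.

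For the lower bound, take the squares contained in the strip and shrink their sides by $m^{-\beta'}$, where $\beta<\beta'<1/H$. There are polynomially many pairs of squares. By Lemma \ref{neg} b), the second term in the Bonferroni inequality is therefore negligible. \QED

{\bf Proof of Theorem \ref{thA}.} Both $|U_N^\gamma|$ and $S_T$ are bounded by the oscillation of $Y$ on $[-T,N]$. This oscillation has Gaussian tails beyond a power of $m$. So events of negligible probability contribute negligibly to the expectations of $|U_N^\gamma|$ and $S_T$. Integrating Lemma \ref{pick} over $v$, we obtain
\begin{equation}\label{ES}
\EE(S_T-u)_+\sim\EE\min\{(S_{T-b}-u)_+,\Delta\}\sim Nh_H^2m^{2/H-1}\Sigma.
\end{equation}

{\it Upper bound.} Suppose $t\in[0,N]$ and $\ell_t^\gamma>0$. Then $s=\sigma_{I(t)}$ satisfies $t-T<s<t$ and $Y(t)-Y(s)=Q(t)>u$. So $(s,t)$ is a high pair and $\ell_t^\gamma\le(S_T-u)_+/(1-\gamma)$.

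Two such times with different values of $I$ give high pairs with $s<t<s'<t'$. By Lemma \ref{neg} a) and b), this has negligible probability. Otherwise all nonempty $J_t^\gamma$, $0\le t\le N$, have the same right endpoint, and
\[
|U_N^\gamma|\le\frac{(S_T-u)_+}{1-\gamma}.
\]

{\it Lower bound.} Suppose $S_{T-b}>u$, and let $(s,t)$ attain this supremum. Then $Q(t)\ge S_{T-b}$, $I(t)\ge-Y(s)$ and $t-T\le s-b$. Outside the event of Lemma \ref{neg} c) with $K=1/(1-\gamma)$, we have $I(t-T)\le-Y(s)-\Delta/(1-\gamma)$. Hence
\[
|U_N^\gamma|\ge\ell_t^\gamma\ge\frac{\min\{S_{T-b}-u,\Delta\}}{1-\gamma}.
\]

Combining the two bounds with \eqref{ES} and \eqref{sand} gives
\[
\psi^*_\gamma\sim\frac{h_H^2m^{2/H-1}\Sigma}{c(1-\gamma)}.
\]
By Theorem \ref{known} and \eqref{Sigma}, $\psi_{0,T}(u)\sim h_Hm^{1/H}\Sigma$. Finally, in the original units, $m^{1/H-1}/c$ becomes $c^{-1}((u+ct_u)/t_u^{2H})^{1/H-1}$. \QED

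We turn to case (B), where $T=1$. Write $q=c_0$ and $\KK=\KK_H(q)$. Let $f_*$, $\lambda$ and $\mu$ be as in Lemma \ref{obst}.

\begin{lem}\label{low}
In case (B), $\psi^*_0\ge\exp(-(\KK/2+o(1))m^2)$.
\end{lem}

{\bf Proof of Lemma \ref{low}.} Fix $\varepsilon>0$. Let $f_1$ be $1+\varepsilon$ times the minimiser in Lemma \ref{obst} for the parameter $q/(1+2\varepsilon)$. Put $q'=q(1+\varepsilon)/(1+2\varepsilon)$, so that $f_1(-r)\ge-q'r$ for $r\ge0$.

Choose $t_1\in(0,1)$ with $f_1(t_1)>1$. Add to $f_1$ a small multiple of a smooth nonnegative function in $\HH$ that equals $1$ on $(-\infty,t_1-1]$. We obtain $f\in\HH$ and $\varepsilon'>0$ such that
\[
\|f\|\le\|f_1\|+\varepsilon,\qquad f(t_1)\ge1+2\varepsilon',\qquad f(-r)\ge-q'r+2\varepsilon'\quad(r\ge1-t_1).
\]
For large $m$ we have $c-mq'\ge c_1$, both when $q=0$ and when $q>0$.

With probability tending to one, $X(t_1)\ge-\varepsilon'm$, $Z_f\le\sqrt m$, and $X(-r)+c_1r\ge-\varepsilon'm$ for all $r\ge0$. On this event the path $Y+mf$ is at least $u+\varepsilon'm$ at time $t_1$, and at least $\varepsilon'm$ on $(-\infty,t_1-1]$. Since it vanishes at $0$, it has $\ell^0_{t_1}\ge\varepsilon'm$.

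As $J^0_{t_1}\subset B_0\cap(I(t_1-1),I(t_1)]$, formula \eqref{CM} gives
\[
c\,\psi_0^*\ge\EE\ell^0_{t_1}\ge\exp\big(-m^2\|f\|^2/2-o(m^2)\big).
\]
Now let $\varepsilon\to0$. If $q>0$, we use here that the convex function $\KK_H$ is continuous at $q$. \QED

\begin{lem}\label{conc}
Assume (B). Fix $\rho\in(0,1/4]$ and $\phi\in\HH$, and form $B_\gamma$ and $J_t^\gamma$ with a reserve $u'=u+O(1/m)$. Let $E$ be the event that $B_\gamma$ meets $(I(0),I(\rho)]$. Let $\Omega$ be the event that
\begin{itemize}
\item[a)] no $J_t^\gamma$ with $t<3/4$ meets $(I(0),I(\rho)]$, and
\item[b)] $Z_\phi/m$ is at distance less than $1$ from the set $\{\langle\theta_s\phi,f_*\rangle:0\le s\le\rho\}$.
\end{itemize}
Then $\PP(E)\le\exp(-(\KK/2+o(1))m^2)$ and $\EE[(I(\rho)-I(0))1_{E\setminus\Omega}]=o(\psi_0^*)$.
\end{lem}

{\bf Proof of Lemma \ref{conc}.} We use Schilder's theorem for Gaussian measures \cite{DS}. The pair $(X,Z_\phi)/m$ satisfies the large deviation principle in $C(\R)\times\R$, with locally uniform convergence on $C(\R)$ and speed $m^2$. The rate function is good. It equals $\|f\|^2/2$ at $(f,\langle\phi,f\rangle)$, $f\in\HH$, and is infinite elsewhere.

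Suppose $y\in J^\gamma_t\cap(I(0),I(\rho)]$. Put $s=\sigma_y$ and $s_1=\sigma_{I(t)}$. Then
\[
0\le s\le\rho,\qquad s\le s_1\le t\le s+1,\qquad Y(t)-Y(s_1)>u',\qquad Y\ge Y(s_1)\ \text{on }(-\infty,s_1].
\]
Let $f$ be a locally uniform limit, as $m\to\infty$, of paths $X/m$ from $E$. By compactness there are times $s,s_1,t$ in the same ranges such that, with $\tau=t-s_1$,
\begin{equation}\label{limset}
\theta_{s_1}f(\tau)\ge1-q+q\tau,\qquad \theta_{s_1}f(-r)\ge-qr\quad(r\ge0).
\end{equation}
These conditions define a closed set. Since the rate function is good, the large deviation upper bound for $E$ holds with the infimum over that set.

Under \eqref{limset} we have $\tau>0$, and self-similarity and Lemma \ref{obst} give
\[
\|f\|^2\ge\frac{(1-q+q\tau)^2}{\tau^{2H}}\,\KK_H\Big(\frac{q\tau}{1-q+q\tau}\Big).
\]
On $(0,1]$ the first factor is strictly decreasing in $\tau$, because $q<H$, and the second is nonincreasing. Hence $\|f\|^2\ge\KK$, which proves the first claim.

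Equality forces $\tau=1$, so that $s_1=s$, $t=s+1$ and $\theta_sf=f_*$. In that case $\langle\phi,f\rangle=\langle\theta_s\phi,f_*\rangle$. The closed set of limits associated with $E\setminus\Omega$ contains no such point. The rate function attains its infimum on closed sets, so
\[
\PP(E\setminus\Omega)\le\exp\big(-(\KK/2+\kappa)m^2\big).
\]
Every $L^p$ norm of $I(\rho)-I(0)$ is $O(m)$. The second claim now follows from H\"older's inequality and Lemma \ref{low}. \QED

{\bf Proof of Theorem \ref{thB}.} We have $c\rho\,\psi^*_\gamma\le\EE[(I(\rho)-I(0))1_E]$. So Lemmas \ref{low} and \ref{conc} and H\"older's inequality give the logarithmic asymptotics.

For the ratio, fix $\varepsilon>0$ and put $\delta=\varepsilon/m$. Let $\mathcal A$ be the set of paths for which there is $t\in[0,1)$ with $W_\gamma(t)>u$ and $-\inf_{[0,t]}Y>\delta$. Outside $\mathcal A$, ruin implies $\sup_{[0,1]}Y>u-\delta$. Hence
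\begin{equation}\label{split}
\psi^*_\gamma\le\psi^*_{0,1}(u-\delta)+\PP^*(\mathcal A).
\end{equation}

{\it The first term.} Take $\rho=1/4$. Let $G_z=|B_0\cap(I(0),I(\rho)]|$, where $B_0$ is formed with reserve $z$. Apply Lemma \ref{conc} with $\gamma=0$, $u'=u-\delta$ and $\phi=\chi$.

Adding $\delta\chi$ to $Y$ changes nothing before time $1/2$ and raises the path by $\delta$ after time $3/4$. So by property a), $G_u(Y+\delta\chi)\ge G_{u-\delta}(Y)$ on $\Omega$. By property b), $\delta Z_\chi\le C\varepsilon$ on $\Omega$, with $C$ independent of $\varepsilon$. Formula \eqref{CM} gives
\[
\EE G_u\ge e^{-C\varepsilon-o(1)}\big(\EE G_{u-\delta}-o(\psi_0^*)\big),
\]
and therefore
\begin{equation}\label{first}
\psi^*_{0,1}(u-\delta)\le(e^{C\varepsilon}+o(1))\,\psi_0^*.
\end{equation}

{\it The second term.} Now let $\rho$ be small. Choose a smooth $\phi:\R\to[0,1]$ with compact support in $(-\infty,0)$ and $\phi=1$ on $[-1,-\rho]$. Put
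\[
G=|\{y\in(I(0),I(\rho)]:\theta_{\sigma_y}Y\in\mathcal A\}|,\qquad G'=|B_\gamma\cap(I(0),I(2)]|.
\]
We claim that $G'(Y-\delta\phi)\ge G(Y)$.

If $y$ is counted in $G$, then $y\in J_t^\gamma$ for some $t\le2$ with $I(t)>y+\delta$. Thus $y+\delta\in B_\gamma$ and $I(0)+\delta<y+\delta\le I(2)$. Subtracting $\delta\phi$ leaves the path unchanged on $[0,\infty)$, raises $I(0)$ by at most $\delta$, and does not lower $I(2)$. So the level $y+\delta$ keeps its passage time and its future, and it is counted in $G'(Y-\delta\phi)$. This proves the claim.

By Lemma \ref{obst}, for small $\rho$ and $0\le s\le\rho$,
\[
\langle\theta_s\phi,f_*\rangle=\lambda\int\phi(s-r)\,\mu(dr)\ge\lambda\mu([2\rho,1])\ge\kappa\rho^{-\alpha},
\]
with $\kappa$ independent of $\rho$. Apply Lemma \ref{conc} with this $\phi$ and $u'=u$. On $\Omega$ we have $\delta Z_\phi\ge\varepsilon(\kappa\rho^{-\alpha}-1)$. Formula \eqref{CM} with $f=-\delta\phi$ therefore gives
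\[
2c\,\psi^*_\gamma=\EE G'\ge e^{\varepsilon(\kappa\rho^{-\alpha}-1)-o(1)}\big(c\rho\,\PP^*(\mathcal A)-o(\psi_0^*)\big).
\]
Hence
\[
\limsup\frac{\PP^*(\mathcal A)}{\psi^*_\gamma}\le\frac2\rho\,e^{-\varepsilon(\kappa\rho^{-\alpha}-1)}.
\]
The right side tends to $0$ as $\rho\to0$, so $\PP^*(\mathcal A)=o(\psi^*_\gamma)$.

Together with \eqref{split} and \eqref{first}, this gives $\limsup\psi^*_\gamma/\psi^*_0\le e^{C\varepsilon}$. Since $\varepsilon$ is arbitrary and $\psi_\gamma^*\ge\psi_0^*$, the ratio tends to $1$. \QED

\section{Appendix: An Obstacle Problem for fBm}

Throughout, $H>1/2$ and $\alpha=H-1/2$.

\begin{lem}\label{obst}
Let $q\in[0,H)$. The set
\[
\mathcal C_q=\{f\in\HH:\ f(1)\ge1,\ f(-r)\ge-qr\ \text{for all }r\ge0\}
\]
has a unique element $f_*$ of least norm, and $\|f_*\|^2=\KK_H(q)$. There are $\lambda>0$, $a\in(0,\infty]$ and a positive measure $\mu$ on $(0,a)$ such that $f_*(1)=1$, $f_*(-r)=-qr$ for $0\le r<a$, and
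\begin{equation}\label{rep}
\langle f_*,f\rangle=\lambda\Big(f(1)+\int f(-r)\,\mu(dr)\Big),\qquad f\in\HH.
\end{equation}
Here $a=\infty$ if and only if $q=0$, and $r^\alpha\mu((r,a))$ has a finite positive limit as $r\to0$.

The function $\KK_H$ is convex and nonincreasing, with $\KK_H(0)=1/v_H$, $\KK_H(H)=1$, and $\KK_H>1$ on $[0,H)$.
\end{lem}

{\bf Proof of Lemma \ref{obst}.} Let $\hat X(r)=-X(-r)$ for $r\ge0$; this is an fBm. Define
\[
M_b=\int_0^be_b(r)\,d\hat X(r),\qquad e_b(r)=\frac{\sin\pi\alpha}{\pi H(2H-1)}\,\big(r(b-r)\big)^{-\alpha}.
\]
We use the following facts from \cite{NVV}. The process $M$ is a Gaussian martingale with $\EE M_b^2=\int_0^be_b(r)dr=\omega([0,b])$. It spans the same Gaussian space as $\hat X$. The potential
\[
V_b(r)=H(2H-1)\int_0^be_b(r')|r-r'|^{2\alpha-1}dr'
\]
equals $1$ on $[0,b]$.

Clearly $V_b$ decreases on $[b,\infty)$. Since $\EE M_b\hat X(r)=\int_0^rV_b$, we get
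\begin{equation}\label{Mb}
\EE M_b\hat X(r)\le r,\qquad\text{with equality for }r\le b.
\end{equation}
Next,
\[
\EE X(1)M_b=\frac{\sin\pi\alpha}{\pi}\int_0^1\!\!\int_0^1\big(y(1-y)\big)^{-\alpha}\Big(y+\frac zb\Big)^{2\alpha-1}dy\,dz.
\]
Differentiate in $b$ and use the beta integral
\[
\int_0^1\big(y(1-y)\big)^{-\alpha}(y+x)^{2\alpha-2}dy=B(1-\alpha,1-\alpha)\big(x(1+x)\big)^{\alpha-1}.
\]
This gives $\EE X(1)M_b=\int_0^bw\,d\omega$. Consequently
\[
X(1)=\xi_0+\int_0^\infty w\,dM,
\]
where $\xi_0$ is independent of $\hat X$. The variance of $\xi_0$ is the prediction error of fBm given its entire past, which is $v_H$ \cite{GN}. In particular $\int w^2d\omega=1-v_H$.

For $\vartheta\in[0,H)$ define $a\in(0,\infty]$ by $w(a)=\vartheta$, and put
\[
\xi_\vartheta=X(1)-\int_0^\infty(w-\vartheta)_+\,dM=\xi_0+\int_0^\infty\min\{w,\vartheta\}\,dM.
\]
By the stochastic Fubini theorem, these two expressions become
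\begin{equation}\label{two}
\xi_\vartheta=X(1)-\int_0^a|w'(b)|M_b\,db=\xi_0+\int_a^\infty|w'(b)|M_b\,db.
\end{equation}
The integrals converge in $L^2$, since $|w'(b)|\le C\min\{b^{2\alpha-1},b^{\alpha-2}\}$.

The first integral in \eqref{two} equals $\int_0^ak\,d\hat X$, where
\[
k(r)=\int_r^a|w'(b)|e_b(r)\,db=\frac{\sin\pi\alpha}{\pi}\,r^{-\alpha}\int_0^1\Big(\frac{a-r}{a+z}\Big)^{1-\alpha}\frac{z^\alpha}{z+r}\,dz.
\]
For $a=\infty$ the fraction in brackets is read as $1$. The function $k$ decreases to $0$ on $(0,a)$, and $r^\alpha k(r)$ has a finite positive limit at $0$. If $a=\infty$, then $k(r)=O(r^{-\alpha-1})$ at infinity. So $k(r)=\mu((r,a))$ for a positive measure $\mu$ with $\int(r+r^H)\mu(dr)<\infty$, and
\begin{equation}\label{xi}
\xi_\vartheta=X(1)+\int X(-r)\,\mu(dr).
\end{equation}

Let $f_\vartheta(t)=\EE\xi_\vartheta X(t)$. The second expression in \eqref{two}, together with \eqref{Mb}, shows that $f_\vartheta(-r)\ge-\vartheta r$ for all $r\ge0$, with equality for $r<a$. Also
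\[
f_\vartheta(1)=D(\vartheta):=1-\int w\,(w-\vartheta)_+\,d\omega\ge v_H.
\]
The ratio $\vartheta/D(\vartheta)$ is continuous, and it equals $0$ at $\vartheta=0$ and $H$ at $\vartheta=H$. Choose $\vartheta\in[0,H)$ with $\vartheta=qD(\vartheta)$. Put $\lambda=1/D(\vartheta)$ and $f_*=\lambda f_\vartheta$. Then $f_*\in\mathcal C_q$, and \eqref{xi} gives \eqref{rep}.

The constraints are equalities for $f_*$ at $1$ and on the support of $\mu$. So \eqref{rep} shows that $\langle f_*,f\rangle\ge\|f_*\|^2$ for every $f\in\mathcal C_q$. Hence $f_*$ is the unique minimiser.

The expression maximised in \eqref{K} is strictly concave, because $\int w^2d\omega<1$. Its derivative at our $\lambda$ is $2-2\lambda D(q/\lambda)=0$. Therefore
\[
\KK_H(q)=\lambda^2\Big(2D(\vartheta)-1+\int(w-\vartheta)_+^2\,d\omega\Big)=\lambda^2\,\EE\xi_\vartheta^2=\|f_*\|^2.
\]

Finally, \eqref{K} is a maximum of convex nonincreasing functions of $q$. For $q=0$ the expression is $2\lambda-v_H\lambda^2$, with maximum $1/v_H$. For $q=H$ the maximum is attained at $\lambda=1$ and equals $1$. For $q<H=w(0)$, the choice $\lambda=1$ gives a value larger than $1$. \QED

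\end{document}
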